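# Idealized Latent Dynamics Prediction with a Target Encoder Can Have Arbitrary Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral Foundation Models (BFMs) depend on the quality of their state features. Regularized Latent Dynamics Prediction (RLDP) learns these features by predicting the next output of a target encoder, and was proposed as a way around the instabilities of Bellman backups. The standard convergence analyses of such methods assume symmetric transitions. We ask what happens without symmetry, for the one-step population loss with the predictor kept optimal.

For a normalized linear encoder with orthonormal initialization and an unrestricted predictor, any smooth behavior is possible. In one fixed environment, every smooth vector field on the manifold of feature subspaces is exactly the training flow of some nearly uniform behavior policy, up to a constant change of speed.

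For an unrestricted encoder with a linear predictor, trained to optimality between target updates, we give two further results under mild conditions on the initialization. Training simulates any threshold network in a deterministic environment of polynomial size, which makes its eventual zero-shot success PSPACE-hard to predict. In a four-state example, training abandons features that solve every task for features that no policy can influence. The orthogonality loss is zero for all of these trained encoders.

## 1 Introduction

Zero-shot reinforcement learning (RL) asks for an agent that is pretrained without rewards and can then act on a new reward immediately (Touati et al., 2023). A Behavioral Foundation Model does this by projecting the reward onto learned state features and running a policy trained for that projection. The features therefore decide which tasks the agent can tell apart.

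Leading methods learn these features through Bellman backups on successor measures (Touati and Ollivier, 2021). Bootstrapping of this kind can be unstable (Baird, 1995). Jajoo et al. (2026) propose a simpler recipe, RLDP: predict the next latent state, normalize the features to a sphere, and add an orthogonality penalty against collapse. They report strong results. Under linearity and coverage assumptions, they also bound the control error by the loss at the moment when the encoder and its target are synchronized.

However, RLDP does not descend on that loss. It differentiates only through the online encoder, while the prediction target comes from a frozen copy. For symmetric transitions, this distinction is known to be harmless in linear models (Tang et al., 2023; Khetarpal et al., 2024). Control problems rarely have symmetric transitions, which leaves a basic question:

> *Once collapse has been ruled out, what constrains the training dynamics of latent prediction?*

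We study the one-step population loss with an optimal predictor. The online and target encoders then play a two-player game, and we show that the behavior policy can set the payoffs of this game. The phenomenon needs no distribution shift, because all of our data are stationary and cover every state and action.

Our contributions are the following.

1. For normalized linear encoders with orthonormal initialization and unrestricted predictors, we realize every smooth game exactly in one environment (Theorem 1). Gradient training can then maximize its own loss, or wander over all feature subspaces forever (Corollary 2).
2. For unrestricted encoders and linear predictors, with exact minimization between target updates, we simulate any threshold network in a deterministic environment (Theorem 3). This holds for almost every initialization with average cosine similarity above $1/|\mathcal S|$. It yields exponentially long cycles and PSPACE-hardness (Corollary 4).
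3. In the same setting, we give a four-state environment whose best orthonormal encoder solves every task. From an explicit set of initializations that includes this encoder, training ends at useless features (Theorem 5).

## 2 Related Work

**Self-predictive learning** trains an encoder against a stop-gradient or delayed copy of itself (Grill et al., 2020; Schwarzer et al., 2021; Fujimoto et al., 2025). Tang et al. (2023) introduced the fast-predictor idealization that we use. They proved that it preserves the feature covariance and that symmetric transitions give it a Lyapunov function. They also observed that monotonicity can fail without symmetry, and proposed bidirectional prediction. Ni et al. (2024) extended the non-collapse result. Khetarpal et al. (2024) and Bagatella et al. (2025) analyzed action-conditioned and policy-conditioned prediction under symmetry assumptions.

The closest negative result is that of Ponce et al. (2025), who show that stop-gradient training does not in general optimize any smooth function. A non-gradient system can still converge. We determine which systems occur in one setting, and obtain failures that persist for all time.

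**Failures of the objective** are a separate issue. Minimizers of latent prediction losses can favor easy targets (Jiang, 2024) or discard unstable modes (Toso et al., 2026). Ren et al. (2026) study how two modes compete for one latent coordinate. In Theorem 5, the best orthonormal encoder is perfect and the training procedure causes the failure.

**Universality of simple dynamics** goes back at least to Smale's (1976) theorem on competing species. It is known for replicator dynamics in games (Andrade et al., 2021) and, in a computational form, for online gradient descent (Chatziafratis et al., 2019). We follow this tradition. Our proofs borrow the inversion of the cosine transform from convex geometry, group averaging ("twirling") from quantum information, and standard circuit simulation by threshold networks (see Goles et al., 2016).

## 3 Preliminaries

We consider reward-free MDPs in which every action preserves the uniform state distribution $\mu$. The behavior policy $\beta$ is a distribution over actions that does not depend on the state. Data are drawn as $s\sim\mu$, $a\sim\beta$, $s'\sim P(\cdot\mid s,a)$. The return for a reward $r$ is $\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_{t+1})$, with $s_0\sim\mu$ and $0<\gamma<1$.

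**The RLDP loss.** An encoder $\phi$ maps states to the sphere of radius $\sqrt d$ in $\mathbb R^d$. Its average cosine similarity is $\|\mathbb E_\mu\phi\|^2/d$. With target encoder $\bar\phi$ and $\Sigma_\phi=\mathbb E_\mu[\phi\phi^\top]$, define

$$
\mathcal L_d(\phi,\bar\phi)=\min_g\ \mathbb E\,\|g(\phi(s),a)-\bar\phi(s')\|^2,
\qquad
\mathcal L_r(\phi)=\|\Sigma_\phi-I\|_F^2 .
$$

The full loss is $\mathcal L(\phi,\bar\phi)=\mathcal L_d(\phi,\bar\phi)+\lambda\mathcal L_r(\phi)$. All our results hold for every $\lambda>0$. We call $\mathcal L(\phi,\phi)$ the *synchronized loss*.

**The BFM.** Given features with $\Sigma_\phi=I$ and a reward $r$, the BFM computes $z=\mathbb E_\mu[\phi r]$. It then runs a policy $\pi_z$ that is optimal for the reward $\phi^\top z$. We assume that this stage is exact.

**Two settings.** Suppose that both networks are unrestricted. Then an injective target with $\Sigma_{\bar\phi}=I$ already minimizes $\mathcal L(\cdot,\bar\phi)$, so training has no reason to move. We therefore restrict one network at a time.

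- *Setting A.* States are unit vectors in $\mathbb R^N$. The encoder is $\phi_\Theta(s)=\sqrt d\,\Theta^\top s/\|\Theta^\top s\|$, where $\Theta\in\mathbb R^{N\times d}$ has full rank. The predictor is any measurable map into the sphere of radius $\sqrt d$.
- *Setting B.* The state space is finite, and the encoder is any map into the sphere. The predictor is $g(\phi,a)=W_a\phi$, with one matrix per action and no output normalization.

In Setting A, we call $\Theta$ *orthonormal* if $\Theta^\top\Theta=I$. We identify the column space of $\Theta$ with its orthogonal projection $\Pi$. These projections form the Grassmannian $\mathrm{Gr}$, a closed connected manifold of dimension $d(N-d)$. We give it the metric $\frac12\operatorname{tr}(\xi\xi')$. Smooth means $C^\infty$.

**Training schedules.** The *stop-gradient flow* is $\dot\Theta=-\nabla_\Theta\mathcal L(\phi_\Theta,\phi_{\bar\Theta})$, evaluated at $\bar\Theta=\Theta$. The *periodic schedule* follows the same gradient, but copies $\Theta$ into $\bar\Theta$ only at multiples of a fixed period. The *exact schedule* finishes the optimization before each copy:

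$$
\phi_{k+1}\in\arg\min_\phi\ \mathcal L(\phi,\phi_k).
$$

## 4 Main Results

### 4.1 Which training dynamics are possible?

Fix $2\le d<N$. For a unit vector $s\in\mathbb R^N$, let

$$
u(s)=ss^\top-I/N,\qquad v(s)=s\otimes s\otimes s,
$$

both flattened into vectors. An action is a matrix $a\in\mathbb R^{N^2\times N^3}$ with $\|a\|_F=1$, and the transition kernel is

$$
P(ds'\mid s,a)=\big(1+u(s)^\top a\,v(s')\big)\,\mu(ds'). \tag{1}
$$

Both $u$ and $v$ have mean zero and norm at most one. Hence (1) is a Markov kernel, and every action preserves $\mu$.

**Theorem 1 (Every smooth game is a prediction loss).** *Consider Setting A in the environment (1). Let $G:\mathrm{Gr}\times\mathrm{Gr}\to\mathbb R$ be smooth, and let $0<\varepsilon<1$. There are constants $c\in\mathbb R$ and $\eta>0$, and a behavior policy with density in $[1-\varepsilon,1+\varepsilon]$ relative to the uniform policy, such that*

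$$
\boxed{\ \mathcal L_d(\phi_\Theta,\phi_{\bar\Theta})=c+\eta\,G(\Pi,\bar\Pi)\ } \tag{2}
$$

*for every full-rank $\Theta$ and every orthonormal $\bar\Theta$.*

*From any orthonormal initialization, $\mathcal L_r$ stays zero under all three schedules. The two gradient schedules obey $\dot\Pi=-\eta\operatorname{grad}_\Pi G(\Pi,\bar\Pi)$. The exact schedule obeys $\Pi_{k+1}\in\arg\min_\Pi G(\Pi,\Pi_k)$.*

The proof uses the spherical normalization of the predictor. This normalization turns the loss into an average of absolute values of linear functions of the action. Such an average is a cosine transform of the behavior policy, and the cosine transform can be inverted. Appendix A.1 gives the details.

**Corollary 2.** *In the setting of Theorem 1, with orthonormal initialization, each of the following occurs for some behavior policy arbitrarily close to uniform.*

*(a) **Any flow with any loss.** Given a smooth vector field $F$ and a smooth function $f$ on $\mathrm{Gr}$, the stop-gradient flow is $\dot\Pi=\eta F(\Pi)$ and the synchronized loss is $c+\eta f(\Pi)$.*

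*(b) **Any update map.** Given a smooth map $\Psi:\mathrm{Gr}\to\mathrm{Gr}$, the exact schedule is $\Pi_{k+1}=\Psi(\Pi_k)$.*

*(c) **Loss maximization.** Under every schedule, the synchronized loss is nondecreasing. From almost every initialization, $\Pi$ converges to the unique global maximizer of this loss on $\mathrm{Gr}$.*

*(d) **No learning on average.** Suppose $d(N-d)\ge3$. From almost every initialization, the stop-gradient flow equidistributes on $\mathrm{Gr}$. The long-run average of every continuous function of $\Pi$ equals its expectation for an untrained, uniformly random orthonormal encoder.*

Part (a) says that the loss landscape and the training flow can be prescribed independently. The shape of the synchronized loss therefore places no constraint on where this flow goes.

### 4.2 Do deterministic dynamics and expressive encoders help?

We now turn to Setting B. For an odd prime $p$, let $\mathcal M_p$ be the deterministic MDP with

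$$
\mathcal S=\mathbb F_p^2,\qquad a=(M,b)\in\mathrm{GL}_2(\mathbb F_p)\times\mathbb F_p^2,\qquad s'=Ms+b .
$$

It has $p^2$ states and fewer than $p^6$ actions. Every state can be reached from every other in one step.

A *threshold network* with $m$ units is a map $\mathcal N$ on $\{\pm1\}^m$ of the form

$$
\mathcal N(\sigma)_i=\operatorname{sign}\Big(\sum_jJ_{ij}\sigma_j+h_i\Big),
$$

where the argument of the sign is never zero.

**Theorem 3 (Training simulates threshold networks).** *Let $\mathcal N$ be a threshold network with $m$ units. Let $p>2m$ be prime, $d=1+m(p-1)$, and $0<\varepsilon<1$. There is a behavior policy on $\mathcal M_p$ within a factor $1\pm\varepsilon$ of uniform, and there are distinct $d$-dimensional function spaces $E_\sigma$, indexed by $\sigma\in\{\pm1\}^m$, with the following property.*

*Run the exact schedule in Setting B. For almost every initial encoder with average cosine similarity greater than $1/p^2$, and for all $k\ge1$, the coordinates of $\phi_k$ are an orthonormal basis of some $E_{\sigma_k}$, and*

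$$
\boxed{\ \sigma_{k+1}=\mathcal N(\sigma_k).\ }
$$

For the next statement, consider the $p$ tasks $r_j(s)=\mathbf 1\{s^{(1)}=j\}$, where $s^{(1)}$ is the first coordinate of the state.

**Corollary 4.** *Use the setting, schedule and initializations of Theorem 3.*

*(a) For every prime $p\ge11$, there are a dimension and a behavior policy for which the feature span enters a cycle of length at least $2^{\lfloor p/10\rfloor}$.*

*(b) Given $d$ and explicit tables for $\mathcal M_p$ and $\beta$, it is PSPACE-hard to distinguish the following two cases.*

- *For all large $k$, the BFM built on $\phi_k$ is optimal for every $r_j$.*
- *For all large $k$, it earns at most a fraction $1/p$ of the optimal return for some $r_j$.*

The proofs are in Appendices A.3 and A.4.

### 4.3 Zero-shot RL with the trained representations

Training can also converge to the wrong features. Take four states $s=(x,y)\in\{\pm1\}^2$, four actions $a\in\{\pm1\}^2$, uniform behavior, and

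$$
P(x',y'\mid x,y,a)=\tfrac14\Big(1+x'\,(0.4\,a_1x+0.5\,a_2y)+0.1\,y'y\Big). \tag{3}
$$

The agent can steer $x$ but cannot affect $y$. We take $d=2$ and identify encoders that differ by an orthogonal transformation.

**Theorem 5 (Training discards a perfect representation).** *Consider Setting B in the environment (3).*

*(a) Among encoders with $\Sigma_\phi=I$, the unique minimizer of the synchronized loss is $(1,x)$. Its loss is $0.84$, and its BFM is optimal for every reward.*

*(b) Suppose that $\phi_0$ has average cosine similarity at least $1/4$ and that $\mathbb E_\mu[x\phi_0]\ne0$. This includes $\phi_0=(1,x)$. Then the exact schedule gives $\phi_k=(1,y)$ for all $k\ge1$, with synchronized loss $0.99$.*

*(c) For every reward in the span of $(1,y)$, all policies have the same return. The resulting BFM has regret at least $0.9/(1-\gamma)$ on one of the rewards $\pm x$.*

The reason is that $y$ predicts the next $x$ better than $x$ does. An online encoder facing the target $(1,x)$ therefore switches to $(1,y)$. It is not charged for the fact that $y$ will be a much harder target. After the next target update, nothing asks it to recover $x$. The proof is in Appendix A.5.

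## 5 What Matters for Stable Training?

In Setting B, write $P_af(s)=\mathbb E[f(s')\mid s,a]$. For an operator $K$ on $L^2(\mu)$, define

$$
\mathcal E(K)=\mathbb E_{a\sim\beta}\,[P_aKP_a^*].
$$

Let $K_\phi=\sum_j\phi_j\otimes\phi_j$, which has trace $d$. Let $\Pi_\phi$ be the projection onto the span of the coordinates of $\phi$. Least squares for each action gives

$$
\mathcal L_d(\phi,\bar\phi)
=d-\mathbb E_a\sum_j\|\Pi_\phi P_a\bar\phi_j\|^2
=d-\operatorname{tr}\big(\Pi_\phi\,\mathcal E(K_{\bar\phi})\big). \tag{4}
$$

If $\Sigma_\phi=I$, then $K_\phi=\Pi_\phi$.

**Orthogonality regularization.** Every trained encoder above has $\mathcal L_r=0$. Increasing $\lambda$ changes none of the trajectories.

**Target updates.** Corollary 2(c) uses the same behavior policy for every update period, so slower periodic updates are not a general remedy. Gradient flow through both encoders would make the synchronized loss nonincreasing.

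**Time reversal.** Suppose that $\mathcal E$ is self-adjoint for the trace inner product. This holds if every $P_a$ is symmetric. It also holds if actions are bijections and each is as likely as its inverse. Then (4) is symmetric in its two arguments on encoders with $\Sigma_\phi=I$. Along any run of the exact schedule through such encoders,

$$
\mathcal L(\phi_{k+2},\phi_{k+1})\le\mathcal L(\phi_k,\phi_{k+1})=\mathcal L(\phi_{k+1},\phi_k).
$$

One can enforce this symmetry in the spirit of Tang et al. (2023), by adding a linear head that predicts $\bar\phi(s)$ from $\phi(s')$ and $a$. Doing so replaces $\mathcal E$ by $\mathcal E+\mathcal E^*$.

**Scope.** Our environments are constructed examples, and they do not contradict the experiments of Jajoo et al. (2026). The speed $\eta$ in Theorem 1 depends on $G$ and $\varepsilon$ and may be very small. Theorems 3 and 5 concern only the exact schedule. We do not analyze sampling noise, imperfect predictors, moving-average targets or multi-step rollouts.

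## 6 Conclusion

Latent dynamics prediction removes Bellman backups from representation learning, but it still bootstraps through its target encoder. In the idealized settings studied here, this is enough to produce arbitrary smooth dynamics, polynomial-space computation, and convergence to useless features. All three occur with stationary data, full coverage and no collapse. A general training guarantee for RLDP must therefore use further structure, in the environment or in the training procedure.

## A Appendix

### A.1 Proof of Theorem 1

Let $\nu$ be the uniform distribution on the action sphere. We use one classical fact (Schneider, 2014, Section 3.5).

**Inversion of the cosine transform.** *For every smooth even function $H$ on a Euclidean unit sphere, there is a continuous even function $b$ such that $H(X)=\int|\langle a,X\rangle|\,b(a)\,\nu(da)$ for all unit vectors $X$.*

Given $\Pi\in\mathrm{Gr}$, decompose a uniform state as $s=\rho y+\sqrt{1-\rho^2}\,\omega$. Here $y$ and $\omega$ are uniform unit vectors in the range and kernel of $\Pi$, respectively, and $\rho^2\sim\mathrm{Beta}\big(\frac d2,\frac{N-d}2\big)$. The three variables are independent. Since $\Theta^\top$ is injective on the range of $\Pi$, observing $\phi_\Theta(s)$ is equivalent to observing $y$.

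**Step 1: a statistic that identifies the online subspace.** Since $\mathbb E\rho^2=d/N$,

$$
U:=\mathbb E[u(s)\mid y]=\frac{d\,yy^\top-\Pi}{N}.
$$

On the range of $\Pi$, the matrix $NU$ has eigenvalues $d-1$ and $-1$. It vanishes on the kernel. Because $d\ge2$, it follows that

$$
\Pi=q(N^2U^2),\qquad q(t)=\frac{t\,\big(1+(d-1)^2-t\big)}{(d-1)^2}.
$$

Thus $\Pi$ is a fixed polynomial in the pairwise products of entries of $U$. Moreover, $\|U\|=\sqrt{d(d-1)}/N$ is a positive constant.

**Step 2: a statistic that identifies the target subspace.** Decompose $s'\sim\mu$ in the same way using $\bar\Pi$, with direction $y'$. For a unit vector $e$ in the range of $\bar\Pi$, put

$$
Z:=\mathbb E\big[v(s')\,\langle e,y'\rangle\big].
$$

The moments we need are

$$
\mathbb E[y'_i\langle e,y'\rangle]=\frac{e_i}d,\qquad
\mathbb E[y'_iy'_jy'_k\langle e,y'\rangle]=\frac{e_i\bar\Pi_{jk}+e_j\bar\Pi_{ik}+e_k\bar\Pi_{ij}}{d(d+2)},
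$$

$$
\mathbb E[\omega\omega^\top]=\frac{I-\bar\Pi}{N-d},\qquad
\mathbb E\rho^3=\frac{d+1}{N+1}\,\mathbb E\rho,\qquad
\mathbb E[\rho(1-\rho^2)]=\frac{N-d}{N+1}\,\mathbb E\rho .
$$

Terms that are odd in $\omega$ vanish. Expanding $v(s')$ gives

$$
Z_{ijk}=\kappa\,(e_iR_{jk}+e_jR_{ik}+e_kR_{ij}),\qquad
R=I-\frac{\bar\Pi}{d+2},\qquad
\kappa=\frac{\mathbb E\rho}{d(N+1)} .
$$

Set $\theta=\frac{d+1}{d+2}$, so that $Re=\theta e$. Two contractions of $Z$ are

$$
\sum_jZ_{ijj}=\kappa\Big(N-\frac d{d+2}+2\theta\Big)e_i,
\qquad
\sum_ie_iZ_{ijk}=\kappa\,(R_{jk}+2\theta e_je_k).
$$

The first identity makes $e$ a fixed linear function of $Z$. The second then makes $R$ a fixed homogeneous quadratic function of $Z$. Hence $\bar\Pi=(d+2)(I-R)$ is a fixed polynomial in the pairwise products of entries of $Z$.

The first identity also shows that $Z\ne0$. Its norm is constant, because the orthogonal group acts transitively on pairs $(e,\bar\Pi)$.

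**Step 3: both subspaces are encoded in one unit matrix.** Flatten $U$ and $Z$, and define

$$
X=\frac{UZ^\top}{\|U\|\,\|Z\|}.
$$

This is a point of the action sphere. It satisfies $XX^\top=UU^\top/\|U\|^2$ and $X^\top X=ZZ^\top/\|Z\|^2$. By Steps 1 and 2, there are even polynomial maps $\Lambda$ and $\bar\Lambda$, depending only on $N$ and $d$, such that

$$
\Lambda(X)=\Pi,\qquad\bar\Lambda(X)=\bar\Pi\qquad\text{for every }y\text{ and }e. \tag{5}
$$

**Step 4: the loss is a cosine transform.** Let $m=\mathbb E[\phi_{\bar\Theta}(s')\mid y,a]$, where $s'$ is now the next state. Predictions and targets both have norm $\sqrt d$. The best prediction therefore points along $m$, and

$$
\mathcal L_d=2d-2\sqrt d\;\mathbb E\|m\| .
$$

For orthonormal $\bar\Theta$, we have $\phi_{\bar\Theta}(s')=\sqrt d\,\bar\Theta^\top y'$, which has mean zero under $\mu$. Take a unit vector $w\in\mathbb R^d$ and set $e=\bar\Theta w$. Since the action is independent of the state, (1) gives

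$$
\langle w,m\rangle=\sqrt d\;U^\top aZ .
$$

For uniform $w$, we have $\|m\|=\mathbb E_w|\langle w,m\rangle|/\mathbb E|w_1|$. Consequently,

$$
\mathcal L_d=2d-C\;\mathbb E_{y,e}\int|\langle a,X\rangle|\,\beta(da),
\qquad C=\frac{2d\,\|U\|\,\|Z\|}{\mathbb E|w_1|}>0. \tag{6}
$$

The constant $C$ depends only on $N$ and $d$.

**Step 5: choosing the behavior policy.** The set $\mathrm{Gr}\times\mathrm{Gr}$ is a compact submanifold of the space of pairs of matrices. Extend $G$ smoothly to that space, and let $H=G\circ(\Lambda,\bar\Lambda)$. This is a smooth even function on the action sphere.

Let $b$ be its inverse cosine transform, and let $\bar b=\int b\,d\nu$. Choose $t>0$ with $t\|b-\bar b\|_\infty\le\varepsilon$, and define

$$
\beta(da)=\big(1-t\,(b(a)-\bar b)\big)\,\nu(da).
$$

This is a probability distribution with the required density. The number $c_\nu=\int|\langle a,X\rangle|\,\nu(da)$ is the same for every unit $X$. By (5),

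$$
\int|\langle a,X\rangle|\,\beta(da)=c_\nu(1+t\bar b)-t\,G(\Pi,\bar\Pi)
$$

for every $y$ and $e$. Substituting into (6) proves (2), with $\eta=Ct$.

**Step 6: the regularizer.** We can write $\Sigma_{\phi_\Theta}=d\,\mathbb E[\zeta\zeta^\top/\|\zeta\|^2]$, where $\zeta$ is a centered Gaussian with covariance $\Theta^\top\Theta$. This is a smooth function of full-rank $\Theta$. It equals $I$ when $\Theta^\top\Theta$ is a multiple of $I$.

Conversely, suppose that the eigenvalues $\tau_1\ge\dots\ge\tau_d$ of $\Theta^\top\Theta$ are not all equal. For a standard Gaussian vector $\xi$,

$$
\frac{\tau_1\xi_1^2}{\sum_j\tau_j\xi_j^2}>\frac{\xi_1^2}{\|\xi\|^2}\quad\text{almost surely}.
$$

So $\Sigma_{\phi_\Theta}$ has an eigenvalue greater than one. Thus $\mathcal L_r=0$ exactly when $\Theta$ is orthonormal up to a positive scalar. That scalar does not affect the encoder.

**Step 7: the dynamics.** The prediction loss depends on $\Theta$ only through its column space, and every column space has an orthonormal basis. The two terms of $\mathcal L$ can therefore be minimized simultaneously. Together with Step 6, this proves the claim for the exact schedule.

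At an orthonormal $\Theta$, the regularizer is at a minimum, so its gradient vanishes. The prediction loss is invariant under $\Theta\mapsto\Theta A$ for invertible $A$, which gives $\Theta^\top\nabla_\Theta\mathcal L_d=0$. The gradient is therefore tangent to the compact manifold of orthonormal matrices, and both gradient schedules remain on it.

Finally, a velocity with $\Theta^\top\dot\Theta=0$ induces $\dot\Pi=\dot\Theta\Theta^\top+\Theta\dot\Theta^\top$, and $\|\dot\Theta\|_F^2=\frac12\|\dot\Pi\|_F^2$. Such velocities are thus identified isometrically with the tangent space of $\mathrm{Gr}$. Hence $\dot\Pi=-\eta\operatorname{grad}_\Pi G(\Pi,\bar\Pi)$. ∎

### A.2 Proof of Corollary 2

**(a)** Regard $F(\bar\Pi)$ as a symmetric matrix tangent to $\mathrm{Gr}$ at $\bar\Pi$. Apply Theorem 1 to

$$
G(\Pi,\bar\Pi)=f(\bar\Pi)-\tfrac12\operatorname{tr}\big(F(\bar\Pi)(\Pi-\bar\Pi)\big).
$$

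At $\bar\Pi=\Pi$, its value is $f(\Pi)$ and its gradient in the first argument is $-F(\Pi)$.

**(b)** Take $G(\Pi,\bar\Pi)=\|\Pi-\Psi(\bar\Pi)\|_F^2$.

**(c)** Let $D$ be diagonal with strictly decreasing entries, and take

$$
G(\Pi,\bar\Pi)=2\operatorname{tr}(D\bar\Pi)-\operatorname{tr}(D\Pi).
$$

The synchronized loss is $c+\eta\operatorname{tr}(D\Pi)$. Its unique maximizer is the span of the first $d$ coordinates. The exact schedule selects this subspace in one step.

Whatever the orthonormal target, the gradient schedules follow $\dot\Theta=2\eta(I-\Pi)D\Theta$. This is gradient ascent on the synchronized loss. The column space at time $t$ is that of $e^{2\eta tD}\Theta_0$. It converges to the maximizer whenever the top $d\times d$ block of $\Theta_0$ is invertible, which holds almost everywhere.

**(d)** Hu et al. (2004) prove that every closed connected Riemannian manifold of dimension at least three carries a smooth volume-preserving flow that is Bernoulli, and hence ergodic. Apply (a) to the vector field of such a flow on $\mathrm{Gr}$. Birkhoff's ergodic theorem, applied to a countable dense set of continuous functions, gives equidistribution from almost every starting point. Normalized volume on $\mathrm{Gr}$ is the law of the column space of a uniformly random orthonormal matrix. ∎

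### A.3 Proof of Theorem 3

We first describe one step of the exact schedule.

**Lemma 6.** *In Setting B, suppose that the $d$th largest eigenvalue of $\mathcal E(K_{\bar\phi})$ is strictly greater than the next one. Let $E$ be the span of the top $d$ eigenvectors. Suppose that an orthonormal basis $f_1,\dots,f_d$ of $E$ satisfies $\sum_jf_j(s)^2=d$ for all $s$. Then the minimizers of $\mathcal L(\cdot,\bar\phi)$ are exactly the orthonormal bases of $E$.*

*Proof.* The operator $\mathcal E(K_{\bar\phi})$ is positive semidefinite, and $\Pi_\phi$ has rank at most $d$. By Ky Fan's maximum principle and the eigenvalue gap, the trace in (4) is largest exactly when $\Pi_\phi$ projects onto $E$. The regularizer vanishes exactly when the coordinates are orthonormal. Every orthonormal basis of $E$ meets both conditions and lies on the sphere. ∎

**Step 1: Fourier decomposition.** Let $\chi_\xi(s)=\exp(2\pi i\,\xi\cdot s/p)$ for $\xi\in\mathbb F_p^2$. There are $p+1$ lines through the origin of $\mathbb F_p^2$. For such a line $\ell$, let $E_\ell$ be the space of real functions in the span of $\{\chi_\xi:\xi\in\ell\setminus\{0\}\}$, and let $\Pi_\ell$ be its projection. Let $E_0$ be the constants, with projection $\Pi_0$.

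These spaces give an orthogonal decomposition of $L^2(\mu)$. Each $E_\ell$ has dimension $p-1$. Since $|\chi_\xi|=1$, the squares of an orthonormal basis of $E_\ell$ sum to $p-1$ at every state.

**Step 2: the behavior policy sets a transition matrix on lines.** Let $w$ be a real matrix indexed by lines, with all row and column sums zero. Draw the translation $b$ uniformly. Independently, draw $M$ with density

$$
1+\eta\sum_\ell w(M^\top\ell,\ell)
$$

relative to the uniform distribution on $\mathrm{GL}_2(\mathbb F_p)$. The sum has mean zero. For small $\eta>0$, this is a probability density with values in $[1-\varepsilon,1+\varepsilon]$.

A uniformly random invertible matrix sends any ordered pair of distinct lines to a uniformly random such pair. The zero sums give $\sum_{k'\ne k,\,\ell'\ne\ell}w(k',\ell')=w(k,\ell)$. Therefore

$$
\Pr(M^\top\ell=k)
=\frac1{p+1}+\eta\Big(\frac{w(k,\ell)}{p+1}+\frac{w(k,\ell)}{p(p+1)}\Big)
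=\frac1{p+1}+\frac{\eta\,w(k,\ell)}p .
$$

**Step 3: computing $\mathcal E$.** We have $P_{(M,b)}\chi_\xi=\chi_\xi(b)\,\chi_{M^\top\xi}$. Averaging $P_aKP_a^*$ over $b$ removes the contribution of every off-diagonal Fourier entry of $K$.

The law of $M$ is invariant under multiplication by nonzero scalars. So, for nonzero $\xi\in\ell$ and conditional on $M^\top\ell=k$, the vector $M^\top\xi$ is uniform on $k\setminus\{0\}$.

For an encoder $\bar\phi$, write $x_0=\operatorname{tr}(\Pi_0K_{\bar\phi})$ and $x_\ell=\operatorname{tr}(\Pi_\ell K_{\bar\phi})$. Then $\sum_\ell x_\ell=d-x_0$, and

$$
\mathcal E(K_{\bar\phi})=x_0\Pi_0+\sum_k\Big(\frac{d-x_0}{p^2-1}+\frac{\eta\,(wx)_k}{p(p-1)}\Big)\Pi_k . \tag{7}
$$

**Step 4: encoding the network.** Give $2m$ lines the labels $(i,\alpha)$, where $i\le m$ and $\alpha=\pm1$. Label one further line $*$. Define

$$
w\big((i,\alpha),(j,\alpha')\big)=\alpha\Big(\alpha'J_{ij}+\frac{h_i}m\Big),
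\qquad
w\big((i,\alpha),*\big)=-2\alpha h_i,
$$

and set all other entries to zero. Each row sums to zero by construction. Each column sums to zero because rows $(i,+)$ and $(i,-)$ are opposite. Put

$$
E_\sigma=E_0\oplus\bigoplus_{i=1}^mE_{(i,\sigma_i)} .
$$

This space has dimension $d$, and by Step 1 it satisfies the sphere condition of Lemma 6.

**Step 5: one update.** Suppose that the target satisfies

$$
x_0>d/p^2\qquad\text{and}\qquad(wx)_{(i,+)}\ne0\ \text{ for all }i. \tag{8}
$$

Compare the eigenvalues in (7) with the level $(d-x_0)/(p^2-1)$.

- The eigenvalue on $E_0$ is above this level, by the first condition.
- For each $i$, exactly one of the eigenvalues on $E_{(i,+)}$ and $E_{(i,-)}$ is above it, and the other is below it.
- All remaining eigenvalues equal the level.

By Lemma 6, the next encoder is an orthonormal basis of $E_{\sigma'}$, where $\sigma'_i=\operatorname{sign}\,(wx)_{(i,+)}$.

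If the target is an orthonormal basis of $E_\sigma$, then $x_0=1>d/p^2$ and

$$
(wx)_{(i,+)}=(p-1)\Big(\sum_jJ_{ij}\sigma_j+h_i\Big).
$$

So (8) holds and $\sigma'=\mathcal N(\sigma)$.

**Step 6: the initialization.** Since $x_0=\|\mathbb E_\mu\phi_0\|^2$, the first condition in (8) is the assumed bound on cosine similarity. Each $(wx)_{(i,+)}$ is a polynomial in the values of $\phi_0$. The encoders form a product of spheres, which is a connected real-analytic manifold. By Step 5, none of these polynomials vanishes identically on it. Their zero sets therefore have measure zero. ∎

### A.4 Proof of Corollary 4

Constants, copies, negations, and AND, OR and NAND gates are all threshold units with nonvanishing arguments. Consider a layered circuit of depth $D$ that computes a map $\mathcal C$ from bit strings to bit strings of the same length. Connect its first layer to its last layer and update all gates simultaneously. This is a threshold network. From any initial state, the contents $o_k$ of its last layer satisfy

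$$
o_{k+D}=\mathcal C(o_k). \tag{9}
$$

**(a)** Let $t=\lfloor p/10\rfloor$, and let $\mathcal C$ add one modulo $2^t$. The first layer copies each bit and computes its carry, which is the AND of all lower bits. The second layer computes the OR and the NAND of each bit with its carry. The third takes the AND of these two values. This uses $m=5t$ units, and $2m<p$.

Every orbit is eventually periodic. If its period is $T$, then (9) gives $o_k=o_{k+3T}=o_k+T$ modulo $2^t$ for large $k$. Hence $2^t$ divides $T$. The spaces $E_\sigma$ are distinct, so Theorem 3 transfers this period to the feature span.

**(b)** Fix a polynomial-space machine that always halts, and an input. Encode its configurations by $t$ bits, where $t$ is polynomial in the input length. Extend its step map to all strings by fixing halting configurations and invalid encodings.

Define $\mathcal C$ on triples consisting of a configuration, a $t$-bit counter and an answer bit:

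- If the counter is below $2^t-1$, advance the machine and increment the counter.
- Otherwise, set the answer bit according to whether the configuration is accepting. Then reset the counter to zero and the machine to its initial configuration.

After the first reset, the machine runs for $2^t-1$ steps and therefore halts. From the second reset onward, the answer bit is correct, whatever the starting triple was. The map $\mathcal C$ has a layered circuit that can be built in polynomial time. By (9), the answer unit of the resulting network is eventually constant and correct from every initial state.

Let $m$ be the number of units, and choose a prime $2m<p<4m$ by Bertrand's postulate. Apply the construction of Theorem 3 with $\varepsilon=1/2$ and a rational $\eta$ of polynomial bit length. The tables for the MDP and behavior policy can then be written in polynomial time.

Assign the line spanned by $(1,0)$ to the accepting value of the answer unit. Its space $E_\ell$ consists of the mean-zero functions of $s^{(1)}$, so it contains $r_j-1/p$ for every $j$.

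If the machine accepts, then for all large $k$ every $r_j$ lies in the feature span, and the BFM is optimal.

If it rejects, then for all large $k$ every $r_j-1/p$ is orthogonal to the feature span. All $p$ tasks then have the same $z$ and receive the same policy. Since $\sum_jr_j=1$, that policy earns at most $1/(p(1-\gamma))$ on some task. The optimal return is $1/(1-\gamma)$ for every task. ∎

### A.5 Proof of Theorem 5

The functions $1,x,y,xy$ form an orthonormal basis of $L^2(\mu)$. By (3),

$$
P_a1=1,\qquad P_ax=0.4\,a_1x+0.5\,a_2y,\qquad P_ay=0.1\,y,\qquad P_a(xy)=0. \tag{10}
$$

Write matrix entries in this basis. Averaging over the independent signs $a_1$ and $a_2$ shows that $\mathcal E(K)$ is block diagonal. It is zero on $xy$ and equals $0.16K_{xx}$ on $x$. On the span of $1$ and $y$, it is

$$
B=\begin{pmatrix}K_{11}&0.1K_{1y}\\0.1K_{1y}&0.01K_{yy}+0.25K_{xx}\end{pmatrix}.
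$$

Equation (10) also shows that the returns of the rewards $1$, $y$ and $xy$ do not depend on the policy.

**(a)** If $\Sigma_\phi=I$, then $K_\phi=\Pi$ is a projection of rank two. By (4), the synchronized loss is $2-S$, where

$$
S=\Pi_{11}^2+0.2\,\Pi_{1y}^2+Q(\Pi_{xx},\Pi_{yy}),
\qquad Q(X,Y)=0.16X^2+0.25XY+0.01Y^2 .
$$

Put $\delta=1-\Pi_{11}$, $X=\Pi_{xx}$ and $Y=\Pi_{yy}$. The identity $\Pi^2=\Pi$ gives $\Pi_{1y}^2\le\delta(1-\delta)$. So the first two terms of $S$ sum to at most $1-\delta$.

The trace constraint gives $Y\le1-X+\delta$. On the unit square, $0\le\partial Q/\partial Y\le0.27$. Hence

$$
S\le1-0.73\,\delta+Q(X,1-X)=1.01-0.73\,\delta+0.23X-0.08X^2\le1.16 .
$$

Equality forces $\delta=0$ and $X=1$, which means that $\Pi$ projects onto the span of $1$ and $x$. The encoder $(1,x)$ attains the bound and has loss $0.84$.

The projection of a reward onto this span discards only multiples of $y$ and $xy$. These do not change the ranking of policies, so the BFM is optimal for every reward.

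**(b)** Let $K=K_{\phi_0}$. The assumptions give $K_{11}\ge\frac12$ and $K_{xx}>0$. Since $\operatorname{tr}K=2$, both $K_{xx}$ and $K_{yy}$ are at most $\frac32$.

The upper-left entry of $B-0.16K_{xx}I$ is therefore at least $0.26$. Using $K_{1y}^2\le K_{11}K_{yy}$, its determinant is at least

$$
K_{xx}\big[0.09\,(K_{11}-0.16K_{xx})-0.0016\,K_{yy}\big]\ge0.021\,K_{xx}>0 .
$$

Both eigenvalues of $B$ thus exceed the eigenvalue on $x$. Lemma 6 gives $\phi_1=(1,y)$.

With this target, $\mathcal E(K_{\phi_1})=1\otimes1+0.01\,y\otimes y$. Lemma 6 returns $(1,y)$ again, and (4) gives the synchronized loss $2-1.01=0.99$.

**(c)** We have seen that rewards in the span of $1$ and $y$ have the same return under every policy. Both $x$ and $-x$ have $z=0$, so the BFM uses one policy for both. Its return is nonpositive on at least one of them. For the reward $\pm x$, the action $a=\pm(x,y)$ earns $0.9$ in expectation at every step. The regret on one of the two rewards is therefore at least $0.9/(1-\gamma)$. ∎
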